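# A short proof of asymptotic normality for treatment effect bounds under unobserved confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

When unobserved confounders have a bounded effect on the odds of treatment, the average treatment effect can be bounded from observed data. Yadlowsky, Namkoong, Basu, Duchi and Tian proved that a cross-fitted estimator of such a bound is asymptotically normal and yields confidence intervals with asymptotically exact coverage. We give a short, self-contained proof of their theorem. If each observation keeps the weight that it has at the true parameter, the score is affine in each of two nuisance functions. Only the outcomes between the true and the estimated threshold then carry the wrong weight, and their expected contribution is at most quadratic in the estimation error. The proof uses no functional derivatives, no convex duality and no general theorem on debiased estimation. It also needs only a second moment of the outcome.

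## 1 Introduction

Let $Z\in\{0,1\}$ indicate treatment, let $Y(1),Y(0)\in\mathbb R$ be the potential outcomes, and let $X\in\mathbb R^d$ be the observed covariates. We observe $n$ independent copies of $(Y,Z,X)$, where $Y=Y(Z)$, and are interested in the average treatment effect (ATE)

$$\tau=\mathbb E[Y(1)]-\mathbb E[Y(0)].$$

Treatment may also depend on an unobserved variable $U$, so we suppose only that

$$\{Y(1),Y(0)\}\perp\!\!\!\perp Z\mid X,U. \tag{1.1}$$

The observed data then do not determine $\tau$. They do bound it, once the influence of $U$ is limited.

### 1.1 The selection bias model

Fix $\Gamma\ge1$. In Rosenbaum's model [11], called $\Gamma$-selection bias in [12], the odds

$$o(x,u)=\frac{P(Z=0\mid X=x,U=u)}{P(Z=1\mid X=x,U=u)}$$

are positive and finite, and

$$o(x,u)\le\Gamma\,o(x,\tilde u)\quad\text{for almost all }x,u,\tilde u. \tag{1.2}$$

### 1.2 Goal: a direct proof of the limit theorem

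Write $P_x$ and $\mathbb E_x$ for probability and expectation given $X=x$ and $Z=1$. Yadlowsky et al. [12] bound $\mathbb E[Y(1)]$ from below by

$$\mu_1^-=\mathbb E[ZY+(1-Z)\theta_1(X)],$$

where

$$\theta_1(x)=\inf\big\{\mathbb E_x[L(Y)Y]\;:\;\mathbb E_x[L(Y)]=1,\ \ 0\le L(y)\le\Gamma L(\tilde y)\text{ for }P_x\text{-a.e. }y,\tilde y\big\}. \tag{1.3}$$

Their main result [12, Theorem 4.1] gives a central limit theorem and a confidence interval for $\mu_1^-$, provided three nuisance functions are estimated at rate $o_P(n^{-1/4})$. We prove this result starting from the definition (1.3). The only limit theorems for sums that we use are the law of large numbers and the central limit theorem for i.i.d. variables. The nuisance rates are hypotheses of the theorem, so the sieve estimation results of [12] play no part.

**Notation.** We write $\|V\|=(\mathbb E V^2)^{1/2}$ and often omit the argument $X$ of a function of the covariates. The norm of a fitted function is taken over a new observation, with the fit held fixed. The $p$-quantile of $N(0,1)$ is $z_p$.

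### 1.3 Related Work

The proof in [12] first characterizes $\theta_1$ by infinite-dimensional Lagrange duality. It then checks nine conditions in order to apply the general theorems of Chernozhukov et al. [3]. This takes Gateaux derivatives in three nuisance functions, moment bounds of order $q>2$, and two lemmas on the second derivative of a quotient. The journal version [13] keeps the estimator and the approach through Neyman orthogonality.

Bücker [2] recently proved asymptotic normality in a related model for nonresponse, using a second-order bound on the bias of the score. That result assumes a bounded conditional second moment, a locally continuous density bounded away from zero, and an estimate of the whole conditional law. It therefore does not cover the theorem considered here.

Several ingredients of our proof are known. The value of (1.3) is an expectile in the sense of Newey and Powell [9]; see DeRobertis and Hartigan [5] and Bellini et al. [1, Proposition 8]. Treating the whole coefficient of the residual as one nuisance function follows Chernozhukov et al. [4]. The conditional second-moment argument for cross-fitting is standard [3, 7].

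The closest precedent for our main step is the sign-matching argument of Dorn, Guo and Kallus [6, Section 3.1]. In the marginal sensitivity model, they compare the weights at a correct and an incorrect cutoff to show that the incorrect one is conservative. We make the same comparison at the expectile and keep the exact discrepancy, much as Knight's identity [8] does for the absolute loss. Our contribution is the resulting identity (3.6) for the score of [12], which supplies every estimate on the score that the theorem requires. None of the results cited in this subsection is used without proof.

### 1.4 Outline

Section 2 derives two moment equations from (1.3). Section 3 gives the estimator, the theorem, the identity behind its proof, and the consequence for the ATE. Section 4 discusses the remainder term. The proofs are in Appendices A and B.

## 2 The bound at a fixed covariate value

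Define

$$\omega(u)=\begin{cases}1,&u\ge0,\\ \Gamma,&u<0,\end{cases}\qquad\qquad \psi(u)=\omega(u)u=\min\{u,\Gamma u\}.$$

Considering the two signs of $u$ separately shows that

$$\ell u\ge c\,\psi(u)\qquad\text{whenever }0\le c\le\ell\le\Gamma c. \tag{2.1}$$

We work under the following conditions.

**Assumption 1.** There are constants $\epsilon>0$ and $R<\infty$ such that, for almost every $x$,

(a) $e_1(x):=P(Z=1\mid X=x)\in[\epsilon,1-\epsilon]$;

(b) $\mathbb E[Y(1)^2]<\infty$;

(c) under $P_x$, the outcome $Y$ has a Lebesgue density bounded by $R$.

The true residual and the true weight of an observation are

$$r=Y-\theta_1(X),\qquad w=\omega(r).$$

Also put

$$\nu_1(x)=\mathbb E_x[w]=P_x(Y\ge\theta_1(x))+\Gamma P_x(Y<\theta_1(x)),\qquad a_1(x)=\frac{1-e_1(x)}{e_1(x)\nu_1(x)}.$$

Thus $1\le\nu_1\le\Gamma$ and $0\le a_1\le1/\epsilon$.

**Lemma 2.1.** *Under Assumption 1(a,b), the function $\theta_1$ is measurable, $\|\theta_1\|<\infty$, and*

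$$\mathbb E[Zwr\mid X]=0,\qquad \mathbb E[1-Z-Zwa_1\mid X]=0. \tag{2.2}$$

Appendix A contains the proof.

## 3 Inference for the bound on the ATE

### 3.1 The cross-fitted estimator

For functions $\theta$ and $a$ of the covariates, define the score

$$m(\theta,a)=ZY+(1-Z)\theta(X)+Za(X)\,\psi(Y-\theta(X)). \tag{3.1}$$

By Lemma 2.1, $m(\theta_1,a_1)$ has mean $\mu_1^-$ and a finite variance, which we call $\sigma^2$.

Split the indices, independently of the data, into a fixed number of folds $I_1,\dots,I_J$. From the observations outside $I_j$, compute estimates $\hat\theta_j,\hat e_j,\hat\nu_j$ of $\theta_1,e_1,\nu_1$, and set $\hat a_j=(1-\hat e_j)/(\hat e_j\hat\nu_j)$. For $i\in I_j$, let $\hat m_i$ and $m_i$ be the values of $m(\hat\theta_j,\hat a_j)$ and $m(\theta_1,a_1)$ at observation $i$. The estimator [12, (4.9)] and its variance estimate are

$$\hat\mu_1^-=\frac1n\sum_{i=1}^n\hat m_i,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(\hat m_i-\hat\mu_1^-)^2.$$

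### 3.2 Asymptotic normality of the estimator

**Assumption 2.** For each fold $j$,

(a) $\|\hat\theta_j-\theta_1\|$, $\|\hat e_j-e_1\|$ and $\|\hat\nu_j-\nu_1\|$ are $o_P(n^{-1/4})$;

(b) with probability tending to one, $\hat e_j$ takes values in $[\epsilon,1-\epsilon]$ and $\hat\nu_j$ takes values in $[1,\Gamma]$.

**Theorem 3.1** (cf. [12, Theorem 4.1]). *Under Assumptions 1 and 2,*

$$\frac1{\sqrt n}\sum_{i=1}^n(\hat m_i-m_i)\xrightarrow{P}0,\qquad \frac1n\sum_{i=1}^n(\hat m_i-m_i)^2\xrightarrow{P}0. \tag{3.2}$$

*Moreover $\sigma>0$, $\hat\sigma\xrightarrow{P}\sigma$, and*

$$\sqrt n\,(\hat\mu_1^--\mu_1^-)\xrightarrow{d}N(0,\sigma^2).$$

*For every $\alpha\in(0,1)$,*

$$P\big(\mu_1^-\in[\hat\mu_1^-\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n]\big)\to1-\alpha.$$

The proof is in Appendix B.2.

Assumption 1 is Assumption 4 of [12] with the moment of order $q>2$ lowered to order two. Assumption 2(a) is their Assumption 5(a–c). Their $L^q$ conditions 5(d–f) are not needed.

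Assumption 2(b) is not an additional hypothesis. It is imposed almost surely in [12, Appendix C], through the requirement that the estimates lie in the set called $\mathcal T$ there. The next example shows that some such restriction is necessary.

**Example 1** (Unrestricted propensity estimates). Take $\Gamma=1$, and let $X\sim\mathrm{Uniform}[0,1]$, $Z\sim\mathrm{Bernoulli}(1/2)$ and $Y(1)\sim N(0,1)$ be independent. Use the true $\theta_1=0$ and $\nu_1=1$. Let $\hat e_j=1/(n+1)$ on $[0,1/n]$ and $\hat e_j=1/2$ elsewhere. The error of $\hat e_j$ is bounded and has norm at most $n^{-1/2}$. With probability tending to $\frac12\exp(-\frac12)$, exactly one treated unit $i$ has $X_i\le1/n$. In that case $\hat\mu_1^-$ differs from $n^{-1}\sum_k m_k$ by $(1-1/n)Y_i$, so the estimator is inconsistent.

### 3.3 An exact expansion of the score

Fix functions $\theta$ and $a$, and write

$$h=\theta-\theta_1,\qquad g=a-a_1,\qquad D=m(\theta,a)-m(\theta_1,a_1).$$

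Moving the threshold from $\theta_1$ to $\theta$ changes the residual from $r$ to $r-h$. We keep the true weight $w$ and call the resulting error $\rho$:

$$\psi(r-h)=w\cdot(r-h)-\rho,\qquad \rho=\big(\omega(r)-\omega(r-h)\big)(r-h). \tag{3.3}$$

This error vanishes unless exactly one of $r$ and $r-h$ is negative. In that case $r$ lies between $0$ and $h$, and $\rho=(\Gamma-1)|r-h|$. Hence

$$0\le\rho\le\Gamma|h|\,\mathbf 1\{r\text{ lies between }0\text{ and }h\}, \tag{3.4}$$

with endpoints included. Substituting (3.3) into (3.1) gives

$$D=(1-Z)h+Za\,(wr-wh-\rho)-Za_1wr, \tag{3.5}$$

that is,

$$\boxed{\,D=(1-Z-Zwa)\,h+Zwr\,g-Za\rho.\,} \tag{3.6}$$

When $\Gamma=1$ we have $w=1$ and $\rho=0$, and (3.6) is the familiar expansion of the augmented inverse probability weighted score [10]. For general $\Gamma$ it gives the two bounds that we need.

**Lemma 3.1.** *Let Assumption 1 hold, and suppose that $\|h\|<\infty$ and $0\le a\le1/\epsilon$. Then, for every $M>0$,*

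$$|\mathbb E D|\le\Gamma\|g\|\|h\|+\frac{\Gamma R}{\epsilon}\|h\|^2, \tag{3.7}$$

$$\|D\|\le\frac{\Gamma}{\epsilon}\Big(2\|h\|+M\|g\|+\big\|Zr\,\mathbf 1\{|r|>M\}\big\|\Big). \tag{3.8}$$

The proof is in Appendix B.1.

### 3.4 Confidence intervals for the ATE

The other three bounds come from relabeling. Applying the construction above to $(Y,1-Z)$ gives $\mu_0^-$. Applying it to $(-Y,Z)$ and to $(-Y,1-Z)$, and changing the sign of the score, gives $\mu_1^+$ and $\mu_0^+$. Set

$$\tau^-=\mu_1^--\mu_0^+,\qquad \tau^+=\mu_1^+-\mu_0^-.$$

Let $\hat\tau^\pm$ and $\hat\sigma_\pm^2$ be the empirical means and variances of the corresponding differences of fitted scores. Let $\sigma_\pm^2$ be the variances of the differences of true scores.

**Corollary 3.1** (cf. [12, Corollary 4.1]). *Suppose that Assumptions 1 and 2 hold for all four labelings. Then $\sqrt n(\hat\tau^\pm-\tau^\pm)\xrightarrow{d}N(0,\sigma_\pm^2)$ and $\hat\sigma_\pm\xrightarrow{P}\sigma_\pm>0$. If (1.1) and (1.2) also hold, then*

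$$\liminf_{n\to\infty}P\Big(\hat\tau^--z_{1-\alpha/2}\frac{\hat\sigma_-}{\sqrt n}\le\tau\le\hat\tau^++z_{1-\alpha/2}\frac{\hat\sigma_+}{\sqrt n}\Big)\ge1-\alpha.$$

The proof is in Appendix B.3.

## 4 Discussion

Inequality (2.1) takes the place of the duality argument in [12]. Identity (3.6) takes the place of the differentiability, orthogonality and second-derivative calculations. One conditional second-moment bound then handles the estimator and its standard error together, so neither the general theorems of [3] nor moments of order $q>2$ are required.

The identity also isolates the role of the density. In the proof of (3.2) it is used once, to make the mean of $Za\rho$ quadratic in $h$, and it cannot simply be omitted there. To see this, take $\Gamma>1$ and no covariates. Let $Z\sim\mathrm{Bernoulli}(1/2)$ be independent of $Y(1)$, which is uniform on $\{-1,0,\Gamma\}$. Then $\theta_1=0$. The choices $\hat\theta_j=n^{-1/3}$, $\hat e_j=e_1$ and $\hat\nu_j=\nu_1$ satisfy Assumption 2, but (B.1) below gives

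$$\mathbb E[\hat\mu_1^-]-\mu_1^-=-\tfrac16a_1(\Gamma-1)\,n^{-1/3}.$$

Since $\operatorname{Var}(\hat\mu_1^-)=O(1/n)$, the estimator is not $\sqrt n$-consistent.

## References

[1] F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54:41–48, 2014.

[2] M. Bücker. Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073, 2026.

[3] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

[4] V. Chernozhukov, W. K. Newey, V. Quintas-Martinez, and V. Syrgkanis. Automatic debiased machine learning via Riesz regression. arXiv:2104.14737, 2021.

[5] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.

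[6] J. Dorn, K. Guo, and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449, version of July 2022.

[7] E. H. Kennedy, S. Balakrishnan, and M. G'Sell. Sharp instruments for classifying compliers and generalizing causal effects. *Annals of Statistics*, 48(4):2008–2030, 2020.

[8] K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26(2):755–770, 1998.

[9] W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55(4):819–847, 1987.

[10] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

[11] P. R. Rosenbaum. *Observational Studies*. Springer, second edition, 2002.

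[12] S. Yadlowsky, H. Namkoong, S. Basu, J. Duchi, and L. Tian. Bounds on the conditional and average treatment effect in the presence of unobserved confounders. Early version of arXiv:1808.09521. All numbered references to their results are to this version.

[13] S. Yadlowsky, H. Namkoong, S. Basu, J. Duchi, and L. Tian. Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 50(5):2587–2615, 2022.

## A Proof for the bound at a fixed covariate value

**Proof of Lemma 2.1.** By Assumption 1(a,b), the function $x\mapsto\mathbb E_x[Y^2]$ has mean at most $\mathbb E[ZY^2]/\epsilon<\infty$. In particular it is finite for almost every $x$. Fix such an $x$.

The map $s\mapsto\mathbb E_x[\psi(Y-s)]$ has all its difference quotients in $[-\Gamma,-1]$, so it has a unique zero $t=t(x)$. This zero is measurable in $x$, because $t(x)\le s$ if and only if $\mathbb E_x[\psi(Y-s)]\le0$.

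Let $L$ be feasible in (1.3), and let $c$ be its essential infimum under $P_x$. Then $c\le L\le\Gamma c$ almost surely, and (2.1) gives

$$\mathbb E_x[L(Y)Y]-t=\mathbb E_x[L(Y)(Y-t)]\ge c\,\mathbb E_x[\psi(Y-t)]=0.$$

Equality holds for the feasible function $L^*(y)=\omega(y-t)/\mathbb E_x[\omega(Y-t)]$. Therefore $\theta_1(x)=t(x)$.

Since $L^*\le\Gamma$, Jensen's inequality gives $\theta_1(x)^2\le\mathbb E_x[L^*(Y)Y^2]\le\Gamma\,\mathbb E_x[Y^2]$, so $\|\theta_1\|<\infty$. Finally,

$$\mathbb E[Zwr\mid X=x]=e_1(x)\,\mathbb E_x[\psi(Y-t)]=0,\qquad \mathbb E[Zwa_1\mid X]=e_1\nu_1a_1=1-e_1.$$

These are the equations (2.2). $\square$

## B Proofs for the cross-fitted estimator

### B.1 Proof of Lemma 3.1

Write $a=a_1+g$ in the first term of (3.6) and take expectations. Both $g$ and $h$ are functions of $X$, so (2.2) leaves

$$\mathbb E D=-\mathbb E[Zwgh]-\mathbb E[Za\rho]. \tag{B.1}$$

By Cauchy–Schwarz, the first term is at most $\Gamma\|g\|\|h\|$ in absolute value. By Assumption 1(c), the event in (3.4) has $P_x$-probability at most $R|h(x)|$. Thus $\mathbb E_x[\rho]\le\Gamma R\,h(x)^2$, and $0\le\mathbb E[Za\rho]\le\Gamma R\|h\|^2/\epsilon$. This proves (3.7).

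Next, $|1-Z-Zwa|\le\Gamma/\epsilon$ and $0\le Za\rho\le\Gamma|h|/\epsilon$. So (3.6) gives

$$|D|\le\frac{2\Gamma}{\epsilon}|h|+\Gamma\,|Zrg|.$$

Since $|g|\le1/\epsilon$, we have $|Zrg|\le M|g|+\epsilon^{-1}|Zr|\,\mathbf 1\{|r|>M\}$. Taking norms and using $\epsilon\le1$ proves (3.8). $\square$

### B.2 Proof of Theorem 3.1

**Step 1: comparison with the true score.** Fix a fold $j$. Let $\mathcal F$ be the $\sigma$-field generated by the split and by everything used to compute the $j$-th fits. Let $G\in\mathcal F$ be the event that $\|\hat\theta_j-\theta_1\|<\infty$ and the range restrictions of Assumption 2(b) hold. Then $P(G)\to1$. On $G$ we have $0\le\hat a_j\le1/\epsilon$ and

$$|\hat a_j-a_1|\le\epsilon^{-2}|\hat e_j-e_1|+\epsilon^{-1}|\hat\nu_j-\nu_1|.$$

On $G$, apply Lemma 3.1 with $(\theta,a)=(\hat\theta_j,\hat a_j)$ held fixed and $M=n^{1/4}$. Both $\|h\|$ and $\|g\|$ are $o_P(n^{-1/4})$. The last term of (3.8) tends to zero because $\|Zr\|<\infty$. Hence

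$$B_n:=2\|D\|^2+n(\mathbb E D)^2=o_P(1),$$

where we set $B_n=0$ off $G$.

Given $\mathcal F$, the differences $D_i=\hat m_i-m_i$ for $i\in I_j$ are at most $n$ independent copies of $D$. Therefore

$$T_n:=\Big(\frac1{\sqrt n}\sum_{i\in I_j}D_i\Big)^2+\frac1n\sum_{i\in I_j}D_i^2$$

satisfies $\mathbb E[T_n\mid\mathcal F]\le B_n$ on $G$. For every $\delta>0$, the conditional Markov inequality and bounded convergence give

$$P(T_n>\delta)\le P(G^c)+\mathbb E\big[\min\{1,B_n/\delta\}\big]\to0.$$

Summing over the $J$ folds proves (3.2).

**Step 2: the limit law and the interval.** The $m_i$ are i.i.d. with mean $\mu_1^-$ and variance $\sigma^2<\infty$. The central limit theorem and the first part of (3.2) give $\sqrt n(\hat\mu_1^--\mu_1^-)\xrightarrow{d}N(0,\sigma^2)$.

Let $s_n^2$ be the empirical variance of $m_1,\dots,m_n$, so that $s_n\xrightarrow{P}\sigma$ by the law of large numbers. Centering a vector does not increase its Euclidean norm. The triangle inequality and the second part of (3.2) therefore give

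$$|\hat\sigma-s_n|\le\Big(\frac1n\sum_{i=1}^n(\hat m_i-m_i)^2\Big)^{1/2}\xrightarrow{P}0.$$

Finally, given $X=x$ and $Z=1$, the true score equals $Y+a_1(x)\psi(Y-\theta_1(x))$. This is a strictly increasing function of a variable with a density, so it is not almost surely constant. Since $P(Z=1)>0$, it follows that $\sigma>0$. Slutsky's lemma now gives $\sqrt n(\hat\mu_1^--\mu_1^-)/\hat\sigma\xrightarrow{d}N(0,1)$, which proves the coverage statement. $\square$

### B.3 Proof of Corollary 3.1

Both statements in (3.2) are preserved when two scores are subtracted, so Step 2 above applies to each difference. The variances are positive for the same reason as before: given $X$ and $Z=1$, the score for the treated arm is strictly increasing in $Y$, while the score for the control arm is constant.

For coverage it suffices, by a union bound, to show that $\tau^-\le\tau\le\tau^+$. By (1.2), for almost every $x$ there is a number $c(x)\ge0$ with $c(x)\le o(x,U)\le\Gamma c(x)$ almost surely given $X=x$. Conditioning on $U$ and using (1.1), and then (2.1) and (2.2), we obtain

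$$\mathbb E\big[(1-Z)(Y(1)-\theta_1(X))\mid X=x\big]=\mathbb E\big[Z\,o(x,U)\,r\mid X=x\big]\ge c(x)\,\mathbb E[Zwr\mid X=x]=0.$$

Integrating over $x$ gives $\mathbb E[Y(1)]\ge\mu_1^-$. Conditions (1.1) and (1.2) are unchanged by the relabelings of Section 3.4. Hence $\mu_z^-\le\mathbb E[Y(z)]\le\mu_z^+$ for $z=0,1$, and so $\tau^-\le\tau\le\tau^+$. $\square$
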